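\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}

\begin{document}

\title{Holes in the joint numerical range of $m$ real quadratic forms:\\ the dimension threshold is asymptotically $m^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorems of Brickman, Calabi and Polyak on two or three quadratic forms in $\R^n$ assume $n\ge3$, which rules out a hole in the joint numerical range. We determine asymptotically the dimension needed to rule out holes for $m$ forms. The largest $n$ for which the joint numerical range over the unit sphere of $\R^n$ can have a hole, that is, a bounded component of its complement, is $m^2-O(m^{3/2})$. For Hermitian forms it is $m^2/2-O(m^{3/2})$. The same estimates hold for the largest number of variables of a surjective quadratic map to $\R^m$ without nontrivial zeros. The upper bound follows from a standard multiplier argument. The new part is a matching construction; the earlier real examples known to us have $n<2m$. As an application, we find asymptotically how many variables $m$ bilateral quadratic constraints can have if their feasible set is nonempty and bounded for all bounds.
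\end{abstract}

\section{Introduction}

In 1941, Dines \cite{Dines} showed that two real quadratic forms map $\R^n$ onto a convex cone. Three later theorems hold for $n\ge3$ and fail for $n=2$. Brickman \cite{Brickman} proves that two forms map the unit sphere onto a convex set. Calabi \cite{Calabi} proves that two forms with no common nontrivial zero have a positive definite linear combination. Polyak \cite{Polyak} proves that three forms with such a combination map $\R^n$ onto a convex cone. Song and Xia \cite{SX} carry Polyak's theorem, Yuan's lemma and the S-lemma over to any family generated by three such forms. They keep the condition $n\ge3$, and they point out how little is known about more than three independent forms.

One example is responsible for this condition. The map $(x_1^2-x_2^2,\,2x_1x_2)$ sends the unit circle onto a circle, so its joint numerical range has a hole. It is also surjective and vanishes only at the origin. For $m\ge3$ forms on the sphere, no condition on $n$ alone gives convexity. A large $n$ does still exclude holes, and our question is how large it must be.

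Examples with holes are given by the Hopf maps, for which $n=2m-2$ and $m\in\{2,3,5,9\}$. They appear as exceptional cases in the convexity theorems of Au-Yeung and Poon \cite{AP} and of Gutkin, Jonckheere and Karow \cite{GJK}. All the surjective quadratic maps without nontrivial zeros that we know from the literature have $n<2m$. In the other direction, the existence of nontrivial zeros of surjective quadratic maps in many variables has been studied by Agrachev \cite{Agrachev}, Arutyunov \cite{Aru12}, Arutyunov and Karamzin \cite{AK}, and Arutyunov and Zhukovskiy \cite{AZ}. Arguments of this kind give a sufficient dimension of order $m^2$. To our knowledge, the true order of growth has not been determined.

We show that it is quadratic, with leading constant one. Let $h_{\R}(m)$ be the largest $n$ for which $m$ real quadratic forms in $n$ variables have a joint numerical range with a hole. Let $z_{\R}(m)$ be the largest $n$ for which there is a surjective quadratic map $\R^n\to\R^m$ without nontrivial zeros. Then
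\[
m^2-O(m^{3/2})\ \le\ h_{\R}(m)\ \le\ z_{\R}(m)\ \le\ m^2-1 .
\]
The first inequality is our main result. We prove the last one for completeness and claim no novelty for it. Our examples are Hermitian, so they settle the complex case as well.

In the construction, about $m$ groups of about $m$ real variables share the same equations. A zero is impossible as long as a bilinear term acts on only one group at a time. We enforce this with $O(\sqrt m)$ further equations. The difficulty is that these equations must hold as constraints when the right-hand side is zero, and yet be solvable for every right-hand side.

Section 2 extends Calabi's theorem in a weaker form, which gives the upper bound. It also shows that examples with $n>2m-2$ cannot have continuous right inverses on all half-spaces. Section 3 replaces complementarity constraints by quadratic equations without losing surjectivity. Section 4 contains the construction and its application to bilateral constraints. Section 5 concludes the paper.

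\medskip
{\bf Notations.} Let $\F=\R$ or $\C$. A quadratic map $Q:\F^n\to\R^m$ has the form $Q(x)=(x^*A_1x,\dots,x^*A_mx)$, where the $A_i$ are real symmetric or Hermitian, respectively. We write $A(\lambda)=\sum_i\lambda_iA_i$. In a target space, $\C^k$ is identified with $\R^{2k}$. Thus a linear combination of products $\bar x_ix_j$ counts as two Hermitian forms. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $e_i$ is a standard basis vector, and ${\bf 1}$ is the vector of ones. A function is sublinear if it is convex and positively homogeneous.

\section{Extended Calabi's theorem}

We first recall the case of two forms \cite{Brickman,Calabi}.

\begin{theorem}[Brickman, Calabi]\label{th:BC}
Let $n\ge3$ and let $Q:\R^n\to\R^2$ be quadratic. Then $\{Q(x):\|x\|=1\}$ is convex. If $Q(x)\ne0$ for all $x\ne0$, then $A(\lambda)\succ0$ for some $\lambda\in\R^2$.
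\end{theorem}

\begin{definition}
The joint numerical range of a quadratic map $Q:\F^n\to\R^m$ is $W(Q)=\{Q(x):\|x\|=1\}$. A \emph{hole} of $W(Q)$ is a bounded connected component of $\R^m\setminus W(Q)$. The map $Q$ is \emph{zero-free} if $0\notin W(Q)$. Let $h_\F(m)$ be the supremum of the $n$ for which some $W(Q)$ has a hole. Let $z_\F(m)$ be the supremum of the $n$ for which some $Q$ is surjective and zero-free. An empty supremum is $0$.
\end{definition}

Suppose that $p$ lies in a hole of $W(Q)$. Every ray from $p$ then meets $W(Q)$, so $Q(x)-\|x\|^2p$ is surjective and zero-free. Moreover, a quadratic map on $\C^n$ is a quadratic map on $\R^{2n}$ with the same joint numerical range. Hence
\begin{equation}\label{eq:chain}
2h_\C(m)\le h_\R(m)\le z_\R(m),\qquad 2h_\C(m)\le 2z_\C(m)\le z_\R(m).
\end{equation}

The next lemma produces combinations with few nonpositive eigenvalues, in the spirit of the extension of Yuan's lemma by Chen and Yuan \cite{CY}. The proof is the standard penalty argument, as in \cite{Aru00}.

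\begin{lemma}\label{le:mult}
Let $Q:\R^n\to\R^m$ be zero-free and let $0\ne y\in Q(\R^n)$. Then there exist $\lambda\in\R^m$ and a subspace $V$ of codimension at most $m-1$ such that $\lambda^Ty>0$ and $A(\lambda)$ is positive definite on $V$.
\end{lemma}

\begin{proof}
There is $c>0$ with $\|Q(x)\|\ge c\|x\|^2$ for all $x$. Hence $M=\max\{\|x\|^2:Q(x)=y\}$ is attained and positive. For the same reason, for $K\ge1$ the function
\[
f_K(x)=K\|Q(x)-y\|^2-\|x\|^2
\]
has a minimizer $x_K$. Since $f_1(x_K)\le f_K(x_K)\le -M$, the points $x_K$ are bounded and
\[
0\le K\|Q(x_K)-y\|^2\le\|x_K\|^2-M .
\]
As $K\to\infty$, every limit point of $x_K$ lies in $Q^{-1}(y)$, so the right-hand side tends to $0$. Fix $K$ so large that $x=x_K$ satisfies $2K\|Q(x)-y\|^2<M\le\|x\|^2$, and put $\lambda=2K(Q(x)-y)$. The optimality conditions at $x$ are
\[
(A(\lambda)-I)x=0,\qquad A(\lambda)-I+4K\sum_{i=1}^m(A_ix)(A_ix)^T\succeq0 .
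\]
Thus $A(\lambda)-I$ is positive semidefinite on $V_0=\{v:x^TA_iv=0,\ i=1,\dots,m\}$, and hence on $V=V_0+\R x$. As $Q(x)\ne0$, we have $x\notin V_0$, so $V$ has codimension at most $m-1$. Finally, $\lambda^TQ(x)=\|x\|^2$ gives $\lambda^Ty=\|x\|^2-2K\|Q(x)-y\|^2>0$.
\end{proof}

\begin{theorem}\label{th:upper}
If $n\ge m^2$, then no zero-free quadratic map $Q:\R^n\to\R^m$ is surjective. That is, $z_\R(m)\le m^2-1$.
\end{theorem}

\begin{proof}
Suppose that $Q$ is zero-free and surjective. Let $\Lambda$ be the set of all $\lambda$ such that $A(\lambda)$ is positive definite on a subspace of codimension at most $m-1$. By Lemma \ref{le:mult}, $\Lambda$ lies in no half-space $\{\lambda:\lambda^Ty\le0\}$ with $y\ne0$. So $0$ belongs to its convex hull. By Carath\'eodory's theorem, $0$ is a convex combination of at most $m+1$ elements of $\Lambda$. The corresponding subspaces intersect in a subspace of codimension at most $m^2-1<n$. The matrix $A(0)=0$ is positive definite on this nonzero subspace, which is absurd.
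\end{proof}

The bound becomes linear if solutions of $Q(x)=y$ can be chosen continuously.

\begin{proposition}\label{pr:cont}
Let $Q:\R^n\to\R^m$ be zero-free. Suppose that $Q$ has a continuous right inverse on every open half-space $\{y:\lambda^Ty<0\}$, $\lambda\neq0$. Then $n\le2m-2$.
\end{proposition}

\begin{proof}
Suppose that $n\ge2m-1$. Take $\lambda$ and $V$ from Lemma \ref{le:mult}, so that $\dim V\ge m$. For a unit vector $v\in V$, let $q=Q(v)$ and let $x(v)$ be the value of the right inverse at $-q$. Put $b=(x(v)^TA_iv)_{i=1}^m$. The map
\[
v\longmapsto b-\frac{\lambda^Tb}{\lambda^Tq}\,q\in\lambda^\perp\cong\R^{m-1}
\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $v$, where $b=\theta q$ for a real $\theta$. Then $Q(x(v)+rv)=(-1+2\theta r+r^2)q$ vanishes for some real $r$. The vector $x(v)+rv$ is nonzero because $-q\ne r^2q$. This is a contradiction.
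\end{proof}

\begin{remark}
Consider the Hopf maps $(u,v)\mapsto(|u|^2-|v|^2,2\bar uv)$ over the real numbers, complex numbers, quaternions and octonions. They are fibre bundles over $\R^m\setminus\{0\}$, so they attain the bound in Proposition \ref{pr:cont}. In any example with $n>2m-2$, solutions must jump as the right-hand side varies. We will produce such jumps with complementarity constraints.
\end{remark}

\section{Removing complementarity constraints}

The equation $\xi\eta=0$ cannot simply be appended to a surjective map, because its right-hand side would have to be arbitrary too. In this section we replace it by nine real equations with auxiliary variables.

For $v=(a,b)\in\C^2$ let $Jv=(-\bar b,\bar a)$. For $z,\xi\in\C$ put
\[
T_{z,\xi}v=\bar zv+\xi Jv .
\]
Since $v^*Jv=0$, we have $\|T_{z,\xi}v\|^2=(|z|^2+|\xi|^2)\|v\|^2$. Hence the real-linear map $T_{z,\xi}$ is bijective unless $z=\xi=0$. For $\xi,\eta\in\C$ and $u=(z,v_1,v_2)\in\C\times\C^2\times\C^2$, define
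\[
G(\xi,\eta,u)=\big(\|v_1\|^2+\|v_2\|^2-|z|^2-|\xi|^2-|\eta|^2,\ \ T_{z,\xi}v_1,\ \ T_{z,\eta}v_2\big).
\]
This is a quadratic map from $\C^7$ to $\R\times\C^2\times\C^2=\R^9$. For $c=(c_0,c_1,c_2)$ in the target, let
\[
\psi_0(c)=\sqrt{c_0^2+4\|c_1\|^2+4\|c_2\|^2}.
\]

\begin{lemma}\label{le:G}
\begin{itemize}
\item[(a)] If $G(\xi,\eta,u)=0$, then $\xi\eta=0$. If $G(0,0,u)=0$, then $u=0$.
\item[(b)] For each $c\in\R^9$ there is a continuous function $\psi(c;\cdot,\cdot)$ on $\C^2$ with
\begin{equation}\label{eq:psi}
|\psi(c;\xi,\eta)-\psi_0(c)|\le3(|\xi|^2+|\eta|^2)
\end{equation}
and the following property. Whenever $\xi\eta=0$, there is $u$ with $G(\xi,\eta,u)=c$ and $\|u\|^2=\psi(c;\xi,\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\xi\eta\ne0$, the last two components force $v_1=v_2=0$, and then the first component is negative. If $\xi=\eta=0$, then $\bar zv_1=\bar zv_2=0$ and $\|v_1\|^2+\|v_2\|^2=|z|^2$, so $u=0$.

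(b) Put $p=(p_1,p_2)=(|\xi|^2,|\eta|^2)$. Let $r=r(p)$ be the least $r\ge0$ such that
\begin{equation}\label{eq:r}
\frac{\|c_1\|^2}{r+p_1}+\frac{\|c_2\|^2}{r+p_2}\le c_0+r+p_1+p_2 ,
\end{equation}
where $0/0=0$ and a positive number divided by $0$ is $+\infty$. It exists because the left-hand side is nonincreasing and continuous in $r$ with values in $[0,+\infty]$, while the right-hand side increases to infinity. Define $\psi(c;\xi,\eta)=c_0+2r+p_1+p_2$.

If $r$ satisfies \eqref{eq:r} for $p$, then $r+\|p-p'\|_1$ satisfies it for any $p'\ge0$. Thus $|r(p)-r(p')|\le\|p-p'\|_1$. Since $r(0)=(\psi_0(c)-c_0)/2$, we obtain continuity and \eqref{eq:psi}.

Now let $\xi\eta=0$, say $\xi=0$, and set $z=\sqrt r$. If $r>0$, then \eqref{eq:r} is an equality, and we take $v_1=T_{z,\xi}^{-1}c_1$ and $v_2=T_{z,\eta}^{-1}c_2$. If $r=0$, then \eqref{eq:r} forces $c_1=0$, and also $c_2=0$ if $\eta=0$. Take $v_2=T_{0,\eta}^{-1}c_2$ if $\eta\ne0$, and $v_2=0$ otherwise. Then $\|v_2\|^2\le c_0+p_2$. As $T_{0,0}=0$, we may take any $v_1$ with $\|v_1\|^2=c_0+p_2-\|v_2\|^2$. In both cases $G(\xi,\eta,u)=c$, and the first component of this equation gives $\|u\|^2=\psi(c;\xi,\eta)$.
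\end{proof}

Surjectivity means that every ray from the origin meets $W(Q)$. This alone does not show that $W(Q)$ encloses the origin. For that we also control the norms of the solutions, which is the purpose of condition (ii) below.

\begin{theorem}\label{th:remove}
Let $\Phi:\C^p\to\R^f$ be quadratic, and let $\xi_j,\eta_j$ $(j=1,\dots,g)$ be complex linear forms on $\C^p$. Put
\[
S=\{X:\xi_j(X)\eta_j(X)=0,\ j=1,\dots,g\},\qquad N(X)=\sum_{j=1}^g\big(|\xi_j(X)|^2+|\eta_j(X)|^2\big).
\]
Assume the following.
\begin{itemize}
\item[(i)] $\Phi(X)\ne0$ for all $X\in S\setminus\{0\}$.
\item[(ii)] There are a positive definite Hermitian form $H$ and a sublinear function $\gamma:\R^f\to\R$ such that, for every $b\in\R^f$, the set $S\cap\Phi^{-1}(b)$ contains a path whose endpoints $X_0,X_1$ satisfy
\[
H(X_0)+N(X_0)\le\gamma(b)\le H(X_1)-N(X_1).
\]
\end{itemize}
Then there are a quadratic map $Q:\C^{p+5g}\to\R^{f+9g}$ and a compact convex set $K$ with $0\in{\rm int}\,K$ such that $\partial K\subseteq W(Q)$ and $0\notin W(Q)$. In particular, $W(Q)$ has a hole.
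\end{theorem}

\begin{proof}
For $x=(X,u_1,\dots,u_g)$ define
\[
Q(x)=\Big(\Phi(X),\ \big(G(\xi_j(X),\eta_j(X),u_j)\big)_{j=1}^g\Big),\qquad P(x)=3H(X)+\sum_{j=1}^g\|u_j\|^2 .
\]
If $Q(x)=0$, then $X\in S$ by Lemma \ref{le:G}(a). So $X=0$ by (i), and all $u_j=0$ by Lemma \ref{le:G}(a) again. Thus $Q$ is zero-free.

Fix $y=(b,c^1,\dots,c^g)$ and put $\Gamma(y)=3\gamma(b)+\sum_j\psi_0(c^j)$. By Lemma \ref{le:G}(b), every $X\in S\cap\Phi^{-1}(b)$ extends to a solution of $Q(x)=y$ with $P(x)=\varphi(X)$, where
\[
\varphi(X)=3H(X)+\sum_{j=1}^g\psi\big(c^j;\xi_j(X),\eta_j(X)\big).
\]
The function $\varphi$ is continuous. By \eqref{eq:psi} and (ii), $\varphi(X_0)\le\Gamma(y)\le\varphi(X_1)$. Hence $\varphi$ takes the value $\Gamma(y)$ on the path. So for every $y$ there is $x$ with $Q(x)=y$ and $P(x)=\Gamma(y)$.

In particular, the sublinear function $\Gamma$ is positive away from $0$. Therefore $K=\{y:\Gamma(y)\le1\}$ is compact and convex, contains $0$ in its interior, and has boundary $\{\Gamma=1\}$. After a linear change of variables that turns $P$ into $\|x\|^2$, we have $\partial K\subseteq W(Q)$.
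\end{proof}

\section{Holes in large dimension and an application}

We build the map $\Phi$ from two kinds of blocks. The first contains almost all of the variables and equations.

Let $t\ge6$ and $k=\lfloor t/2\rfloor-1\ge2$. Since $2k\le t-2$, for each $i=1,\dots,t$ there is a real-linear isometric embedding
\[
M_i:\C^k\longrightarrow\{h\in\R^t:\ h_i=0,\ {\bf 1}^Th=0\}.
\]
For $w\in\C^t$ and $y=(y_1,\dots,y_t)\in(\C^k)^t$, define
\[
\Phi_0(w,y)=\sum_{i=1}^t\Big(\|y_i\|^2e_i+|w_i|^2(e_i-2\cdot{\bf 1})+5t\,M_i(\bar w_iy_i)\Big)\in\R^t .
\]

\begin{lemma}\label{le:main}
\begin{itemize}
\item[(a)] If $w$ has at most one nonzero entry and $\Phi_0(w,y)=0$, then $w=0$ and $y=0$.
\item[(b)] Let $a\in\R^t$, let $a_i$ be a smallest entry of $a$, and let $\omega=\sqrt{\max\{0,-a_i\}}$. Then $\Phi_0(\omega e_i,y)=a$ for every $y$ with
\[
\|y_i\|^2=a_i+\omega^2,\qquad\|y_j\|^2=a_j+2\omega^2\quad(j\ne i).
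\]
These numbers are nonnegative, and their sum is at least $\omega^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $w=0$, then $y=0$. Otherwise, scale so that the nonzero entry has $|w_i|=1$. The $i$th equation gives $\|y_i\|=1$. So $h=M_i(\bar w_iy_i)$ is a unit vector whose entries sum to zero. Its positive entries sum to $\|h\|_1/2\ge1/2$, and hence $h_j\ge1/(2t)$ for some $j\ne i$. The $j$th component of $\Phi_0$ is then $\|y_j\|^2-2+5th_j>0$, a contradiction.

(b) Either $\omega=0$ or $y_i=0$, so the bilinear term vanishes and the equation follows. The last assertion holds because $a_j\ge a_i\ge-\omega^2$ for all $j$.
\end{proof}

At most one of the vectors $q_1,\dots,q_r\in\C^d$ is nonzero if and only if
\begin{equation}\label{eq:one}
q_l\,(q_1+\dots+q_{l-1})^T=0,\qquad l=2,\dots,r .
\end{equation}
Indeed, the second nonzero vector of the list, if there is one, violates \eqref{eq:one}. These are $d^2(r-1)$ complementarity constraints. Applied to the entries of $w$, they would cost a number of equations proportional to $t$. The second block reduces this cost to $O(\sqrt t)$.

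Let $s\ge2$, and let $w^1,\dots,w^s\in\C^s$ be the rows of a square array. Introduce the variables
\[
Z=(U,\zeta,\sigma,\tau),\qquad U\in\C^s,\quad\zeta_0,\dots,\zeta_s\in\C,\quad\sigma_0,\dots,\sigma_s\in\C^2,\quad\tau_1,\dots,\tau_s\in\C^2 .
\]

\begin{definition}
The vector $Z$ is \emph{admissible} if at most one $\zeta_l$ is nonzero, at most one $\tau_l$ is nonzero, and for each $l$ at most one of $\zeta_l,\sigma_l,\tau_l$ is nonzero. Here $\tau_0=0$.
\end{definition}

By \eqref{eq:one}, admissibility is expressed by $s+4(s-1)+(8s+2)=13s-2$ complementarity constraints. None of them involves $U$. Define a quadratic map $R=(R_0,\dots,R_s,R')$ with values in $\R^{s+1}\times\C^s=\R^{3s+1}$ by
\begin{align*}
R_0&=\|U\|^2+\|\sigma_0\|^2+|\zeta_0|^2-2\|\zeta\|^2,\\
R_l&=\|w^l\|^2+\|\sigma_l\|^2-\|\tau_l\|^2+|\zeta_l|^2-2\|\zeta\|^2,\qquad l=1,\dots,s,\\
R'&=\bar\zeta_0U+\sum_{l=1}^s\bar\zeta_l\,(U+2w^l).
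\end{align*}
For a target $(\alpha,\beta)=(\alpha_0,\dots,\alpha_s,\beta)$, put
\[
\rho_0=\tfrac12\Big(\sqrt{\alpha_0^2+4\|\beta\|^2}-\alpha_0\Big)\ge0 .
\]

\begin{lemma}\label{le:row}
\begin{itemize}
\item[(a)] If $Z$ is admissible and $R=0$, then at most one row $w^l$ is nonzero. If all rows are zero, then also $Z=0$.
\item[(b)] Suppose that at most one row is nonzero. For every $(\alpha,\beta)$ there is an admissible $Z$ with $R=(\alpha,\beta)$ such that
\begin{equation}\label{eq:rho}
\rho_0\le\|\zeta\|^2\le\rho_0+\sum_{l=1}^s|\alpha_l|,\qquad\|\zeta\|^2\le\sum_{l=0}^s\|\sigma_l\|^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\zeta_l\ne0$ for some $l$, and scale so that $|\zeta_l|=1$. Then $\sigma_l=\tau_l=0$. If $l=0$, then $R'=0$ gives $U=0$, and so $R_0=-1$. If $l\ge1$, then $R_l=0$ gives $\|w^l\|=1$ and $R'=0$ gives $\|U\|=2$, and so $R_0\ge2$. Both cases are impossible, so $\zeta=0$.

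It follows that $U=0$, $\sigma_0=0$ and $\|w^l\|^2+\|\sigma_l\|^2=\|\tau_l\|^2$ for $l\ge1$. By admissibility, $\sigma_l=0$ and $\|w^l\|=\|\tau_l\|$ for all $l\ge1$, and at most one $\tau_l$ is nonzero. This proves (a).

(b) Choose $i\ge1$ such that all rows other than $w^i$ vanish. Let $L=\{0,\dots,s\}\setminus\{i\}$ and
\[
\rho=\max\big\{\rho_0,\ \max_{j\in L\setminus\{0\}}(-\alpha_j)\big\}.
\]
Set $\tau_j=0$ for all $j\in L$.

If $\rho=0$, then $\beta=0$ and $\alpha_j\ge0$ for all $j\in L$. Take $\zeta=0$, $U=0$, and $\|\sigma_j\|^2=\alpha_j$ for $j\in L$.

If $\rho>0$, put $d_0=\alpha_0+\rho-\|\beta\|^2/\rho$ and $d_j=\alpha_j+\rho$ for $j\in L\setminus\{0\}$. Note that $\rho_0$ is the larger root of $r^2+\alpha_0r-\|\beta\|^2$. Hence $d_j\ge0$ for all $j\in L$, and $d_l=0$ for some $l\in L$. Let $\zeta_l=\sqrt\rho$ be the only nonzero entry of $\zeta$, and take
\[
U=\beta/\sqrt\rho,\qquad\sigma_l=0,\qquad\|\sigma_j\|^2=d_j+\rho\quad(j\in L\setminus\{l\}).
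\]

In both cases $R'=\beta$ and $R_j=\alpha_j$ for all $j\in L$. Since $\zeta_i=0$, the remaining equation is
\[
\|\sigma_i\|^2-\|\tau_i\|^2=\alpha_i-\|w^i\|^2+2\rho .
\]
It has a solution with $\sigma_i=0$ or $\tau_i=0$, and the resulting $Z$ is admissible. The inequalities \eqref{eq:rho} follow from $\|\zeta\|^2=\rho$ and from the fact that $L$ has at least two elements.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $s=\lceil\sqrt m\,\rceil$ and $t=m-240s+34$, and suppose that $t\ge6$. Then there is a quadratic map $Q:\C^n\to\R^m$ with
\[
n\ge\frac{t(t-1)}2
\]
such that $0\notin W(Q)$, while $W(Q)$ contains the boundary of a compact convex set with $0$ in its interior.
\end{theorem}

\begin{proof}
Since $t\le s^2$, we can place the entries of $w\in\C^t$ in distinct cells of an $s\times s$ array and fill the other cells with zeros. Let $R(w,Z)$ be the second block for the rows of this array. Let $\widetilde R(w,\widetilde Z)$ be a copy, with new variables, for its columns. Put
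\[
X=(w,y,Z,\widetilde Z),\qquad\Phi(X)=\big(\Phi_0(w,y),\,R(w,Z),\,\widetilde R(w,\widetilde Z)\big).
\]
Let $S$ be the set of all $X$ for which $Z$ and $\widetilde Z$ are admissible. In the notation of Theorem \ref{th:remove}, we have $f=t+6s+2$ and $g=26s-4$, so
\[
f+9g=t+240s-34=m,\qquad p\ge t(k+1)\ge t(t-1)/2 .
\]
It remains to verify conditions (i) and (ii).

\medskip
\emph{Proof of} (i). Let $X\in S$ and $\Phi(X)=0$. By Lemma \ref{le:row}(a), the array has at most one nonzero row and at most one nonzero column. So $w$ has at most one nonzero entry. Lemma \ref{le:main}(a) gives $w=0$ and $y=0$. Lemma \ref{le:row}(a) then gives $Z=\widetilde Z=0$.

\medskip
\emph{Proof of} (ii). Fix $b=(a,\alpha,\beta,\tilde\alpha,\tilde\beta)$. Choose $w=\omega e_i$ and $y$ by Lemma \ref{le:main}(b), and then $Z$ and $\widetilde Z$ by Lemma \ref{le:row}(b). These choices prescribe only the lengths of the vectors
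\begin{equation}\label{eq:list}
y_j,\quad\sigma_l,\quad\tau_l,\quad\tilde\sigma_l,\quad\tilde\tau_l ,
\end{equation}
each of which has at least two coordinates. Give all of them the direction $(\cos\theta,\sin\theta,0,\dots,0)$, and let $\theta$ run from $0$ to $\pi/2$. This defines a path in $S\cap\Phi^{-1}(b)$ from a point $X_0$ to a point $X_1$.

Let $E$ be the sum of the squared lengths of the vectors \eqref{eq:list}, and let $\mu=\|U\|^2+\|\widetilde U\|^2$. Both are constant along the path. Let $\Theta(X)$ be the sum of the squared moduli of the second coordinates of the vectors \eqref{eq:list}. Then $\Theta(X_0)=0$ and $\Theta(X_1)=E$.

All constants below depend only on $s$ and $t$. The form $N$ does not involve $U$ or $\widetilde U$, so $N(X)\le C_0(\|X\|^2-\mu)$ for some $C_0>0$. By Lemma \ref{le:main}(b) and \eqref{eq:rho}, we have $\omega^2+\|\zeta\|^2+\|\tilde\zeta\|^2\le E$. Hence, along the path,
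\begin{equation}\label{eq:est0}
0\le\|X\|^2-\mu\le2E,\qquad N(X)\le2C_0E .
\end{equation}

The numbers $E$ and $\mu$ need not depend continuously on $b$. We therefore compare them with the sublinear function
\[
\nu(b)=\|a\|_1+\rho_0+\tilde\rho_0+\sum_{l=1}^s\big(|\alpha_l|+|\tilde\alpha_l|\big).
\]
We claim that, for some $C>0$,
\begin{equation}\label{eq:est1}
\nu\le CE,\qquad|\mu+E-\alpha_0-\tilde\alpha_0|\le C\nu .
\end{equation}
For the first inequality, Lemma \ref{le:main}(b) gives $|a_j|\le\|y_j\|^2+2\omega^2\le3E$, and \eqref{eq:rho} gives $\rho_0\le E$. For $l\ge1$, the equation $R_l=\alpha_l$ gives
\[
|\alpha_l|\le\omega^2+\|\sigma_l\|^2+\|\tau_l\|^2+2\|\zeta\|^2\le4E .
\]
For the second inequality, note that $\omega^2\le\nu$ and $\|\zeta\|^2\le\nu$. Thus $\|y_j\|^2\le3\nu$. For $l\ge1$, one of $\sigma_l,\tau_l$ vanishes, so
\[
\|\sigma_l\|^2+\|\tau_l\|^2\le|\alpha_l|+\omega^2+2\|\zeta\|^2\le4\nu .
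\]
The equation $R_0=\alpha_0$ gives $\big|\,\|U\|^2+\|\sigma_0\|^2-\alpha_0\big|\le2\nu$. The same estimates hold for the column block, and summing them proves \eqref{eq:est1}.

By \eqref{eq:est1}, the sublinear function $\gamma_0(b)=\alpha_0+\tilde\alpha_0+C\nu(b)$ satisfies
\begin{equation}\label{eq:est2}
\mu+E\le\gamma_0(b)\le\mu+(1+2C^2)E .
\end{equation}
Put $D=2+2C_0$ and $D'=2C_0+D(1+2C^2)$, and define
\[
H(X)=\|X\|^2+(D-1)\big(\|U\|^2+\|\widetilde U\|^2\big)+D'\,\Theta(X),\qquad\gamma=D\gamma_0 .
\]
The form $H$ is positive definite and does not depend on $b$. By \eqref{eq:est0} and \eqref{eq:est2},
\begin{align*}
H(X_0)+N(X_0)&\le D\mu+2E+2C_0E=D(\mu+E)\le\gamma(b),\\
H(X_1)-N(X_1)&\ge D\mu+D'E-2C_0E=D\big(\mu+(1+2C^2)E\big)\ge\gamma(b).
\end{align*}
This proves (ii), and Theorem \ref{th:remove} completes the proof.
\end{proof}

Since $t=m-O(\sqrt m)$, Theorems \ref{th:upper} and \ref{th:main} together with \eqref{eq:chain} give all four thresholds.

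\begin{corollary}\label{co:main}
Each of $h_\R(m)$, $z_\R(m)$, $2h_\C(m)$ and $2z_\C(m)$ lies between $m^2-O(m^{3/2})$ and $m^2-1$. In particular, as $m\to\infty$,
\[
h_\R(m)\sim z_\R(m)\sim m^2,\qquad h_\C(m)\sim z_\C(m)\sim m^2/2 .
\]
\end{corollary}

\begin{example}
Theorem \ref{th:main} applies only to large $m$. Smaller examples come from taking $\Phi=\Phi_0$ and imposing \eqref{eq:one} directly on the entries of $w$, so that $g=t-1$. The proof above applies with all terms from $R$ and $\widetilde R$ deleted. For every $t\ge6$, it gives a hole with $m=10t-9$ Hermitian forms in $t\lfloor t/2\rfloor+5(t-1)$ complex variables. For $t=10$ we obtain $h_\R(91)\ge190$, which exceeds $2m-2=180$.
\end{example}

\begin{remark}
Let $A_1,\dots,A_m$ be the real symmetric matrices obtained from Theorem \ref{th:main}. The family $\{I,A_1,\dots,A_m\}$ has a positive definite combination, as in Polyak's theorem. Its joint range over the whole space contains the boundary of a convex cone but misses a ray in the interior of that cone. This is the same kind of failure that Polyak's theorem has for $n=2$, now in dimension $m^2-O(m^{3/2})$.
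\end{remark}

As an application, we consider homogeneous quadratic optimization in $\R^n$ with $m$ bilateral constraints:
\begin{equation}\label{eq:B}\tag{B}
\min\ x^TA_0x\quad{\rm s.t.}\quad \ell_i\le x^TA_ix\le u_i,\quad i=1,\dots,m .
\end{equation}
For $m=2$ and $n\ge3$, Song and Xia \cite{SX} prove strong duality when Slater's condition holds and $A_0,A_1,A_2$ have a positive definite combination. If the feasible set of two constraints is bounded for all $\ell\le u$, then Theorem \ref{th:BC} supplies such a combination. For many constraints, feasibility and boundedness for all bounds can coexist with an infinite duality gap, up to the dimension found above.

\begin{theorem}
The largest $n$ for which the feasible set of \eqref{eq:B} can be nonempty and bounded for all $\ell\le u$ in $\R^m$ is $z_\R(m)=m^2-O(m^{3/2})$. For any constraint matrices with this property, \eqref{eq:B} is strictly feasible whenever $\ell_i<u_i$ for all $i$, and its minimum is attained. Nevertheless, for $A_0=-I$ its Lagrangian dual has value $-\infty$ for all bounds.
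\end{theorem}

\begin{proof}
Let $Q(x)=(x^TA_ix)_{i=1}^m$. Taking $\ell=u$ shows that feasibility for all bounds is equivalent to surjectivity of $Q$. Boundedness for $\ell=u=0$ means that $Q$ is zero-free. In that case $\|Q(x)\|\ge c\|x\|^2$ for some $c>0$, so all the feasible sets are compact. The first assertion now follows from Corollary \ref{co:main}.

Attainment follows from compactness, and a solution of $Q(x)=(\ell+u)/2$ is strictly feasible when $\ell_i<u_i$ for all $i$. A finite dual value requires $A(\lambda)\succeq I$ for some $\lambda$, which must be nonzero. This is impossible, because a solution of $Q(x)=-\lambda$ has $x^TA(\lambda)x<0$.
\end{proof}

\section{Conclusion}

The condition $n\ge3$ excludes a hole in the joint numerical range of two real quadratic forms. For $m$ forms, the corresponding threshold is $m^2-O(m^{3/2})$, and it is asymptotically half as large for Hermitian forms. The same estimates govern when every surjective quadratic map must have a nontrivial zero. If continuous right inverses on all open half-spaces are required, the largest real dimension of a zero-free map drops to at most $2m-2$.

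We have not determined the second-order term of the threshold. We also do not know whether holes in these dimensions can be made stable under perturbation of the forms. Our joint numerical ranges contain the boundary of a convex body, but we do not claim that they contain the boundary of their own convex hull. Whether a hole can coexist with that stronger property when $n/m$ is large remains open here.

\end{document}
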